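# A SHORT PROOF OF SHAO'S THEOREM ON LOSS EFFICIENCY IN LINEAR MODEL SELECTION

Claude

*Autonomous unpublished manuscript*

*Abstract:* Theorem 1 of Shao (1997) gives sufficient conditions and a necessary condition for a $C_p$-type criterion with a consistent variance estimator to be asymptotically loss efficient in fixed-design regression with i.i.d. errors. We give a short, self-contained proof under the same assumptions. All the sufficient conditions follow from one comparison of two models, which shows that Li's summability condition on the risks may omit any one candidate. The necessary condition, stated as the divergence of the second smallest dimension of a correct model, is proved for nested and non-nested models alike. The same tools give Shao's Theorem 2 on diverging penalties when the smallest correct model is contained in the other correct models and the incorrect models are separated from the truth. Examples show that neither restriction can be dropped from that theorem.

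*Key words and phrases:* Asymptotic loss efficiency, consistency, $C_p$, GIC, quadratic forms.

## 1. Introduction

Suppose that $y=\mu+e$ is observed in $\mathbb R^n$, and that each of several linear models supplies a least squares estimator of $\mu$. A rule for choosing among the models is asymptotically loss efficient if the ratio of its squared error to the smallest available squared error tends to one in probability.

For criteria like the $C_p$ of Mallows (1973), efficiency was established by Shibata (1981) for normal errors and by Li (1987) under moment conditions. Li assumed that the sum of a negative power of the risks tends to zero, which excludes a correct model of fixed dimension. Theorem 1 of Shao (1997), the main result of that paper, allows such a model and shows, under a tail condition, that two of them destroy efficiency. In related work, Baraud (2000) obtained nonasymptotic risk bounds, Chakrabarti and Samanta (2008) adapted the method of Li and Shao to a Bayesian criterion, and Xu and Zhang (2024) studied averaging over nested models that include a correct one.

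Shao's is the only proof of the whole theorem that we know. It expands the criterion in one way for incorrect models and in another for correct ones. Sufficiency is then argued separately in five cases: no correct model, one of growing dimension, one of fixed dimension, and two regimes with several. The argument draws on Li (1987), Whittle (1960), Nishii (1984), and a proposition relating efficiency to consistency. For necessity, the reader is referred to an example with two nested models.

We replace the five cases by one observation. *If the selected model is not the best model, then at least one of the two has a risk no smaller than the second smallest risk.* So the loss and the criterion of the lowest-risk model need only be controlled on the scale of the second smallest risk. On that scale, Li's union bound covers every model at once, correct or not. No outside result on model selection or quadratic forms is needed, and the one moment bound we use is derived from the binomial theorem. For necessity we give an argument that covers any pair of correct models.

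Section 2 fixes the notation. Section 3 contains the comparison and Shao's theorem. Section 4 treats diverging penalties, where his second theorem needs additional assumptions. The remaining proofs are in Section 5.

## 2. Notation and Definitions

The errors $e_1,\dots,e_n$ are i.i.d. with mean $0$ and variance $\sigma^2>0$, and their law does not depend on $n$. The design $X$ is a non-random $n\times p_n$ matrix with columns $x_j$. As in Shao (1997), there are constants $c_1,c_2>0$ such that

$$c_1n\|v\|^2\le\|Xv\|^2\le c_2n\|v\|^2\quad\text{for all }v. \tag{2.1}$$

Apart from the proof of Theorem 1(iii), our proofs use only that $X$ has full column rank. Limits are taken as $n\to\infty$, and the index $n$ is often suppressed.

The candidates form a class $\mathcal A$ of at least two nonempty subsets of $\{1,\dots,p_n\}$. For $\alpha\in\mathcal A$, let $p_\alpha$ be its size, let $H_\alpha$ be the orthogonal projection onto the span of $\{x_j:j\in\alpha\}$, and put $b_\alpha=\mu-H_\alpha\mu$. The model is *correct* if $b_\alpha=0$. Write $\mathcal A^c$ for the class of correct models and $\alpha^c$ for a correct model of smallest dimension, if there is one.

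The loss and the risk, here not divided by $n$, are

$$L_\alpha=\|\mu-H_\alpha y\|^2=\|b_\alpha\|^2+e'H_\alpha e,\qquad R_\alpha=EL_\alpha=\|b_\alpha\|^2+\sigma^2p_\alpha .$$

Given an estimator $\hat\sigma^2$ and a non-random $\lambda=\lambda_n$, the GIC$_\lambda$ selects a minimizer $\hat\alpha$ of

$$G_\alpha=\|y-H_\alpha y\|^2+\lambda\hat\sigma^2p_\alpha-\|e\|^2 .$$

The last term does not affect the choice. With $\xi_\alpha=e'H_\alpha e-\sigma^2p_\alpha$, expanding the square gives

$$L_\alpha-R_\alpha=\xi_\alpha,\qquad G_\alpha-R_\alpha=2b_\alpha'e-\xi_\alpha+(\lambda\hat\sigma^2-2\sigma^2)p_\alpha . \tag{2.2}$$

In particular, $G_\alpha=\lambda\hat\sigma^2p_\alpha-L_\alpha$ for a correct model.

Let $\alpha^L$ minimize $L_\alpha$, with ties broken in favor of smaller dimension. We call $\hat\alpha$ *efficient* if $L_{\hat\alpha}/L_{\alpha^L}\to_p1$, where $0/0=1$, and *consistent* if $P(\hat\alpha=\alpha^L)\to1$. Shao's basic condition, his (2.6), is

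$$\sum_{\alpha\in\mathcal A\setminus\mathcal A^c}R_\alpha^{-l}\to0\quad\text{for a positive integer }l\text{ with }Ee_1^{4l}<\infty. \tag{2.3}$$

Over an empty class, sums and maxima are $0$ and minima are $\infty$.

## 3. The GIC$_2$ Method

In this section $\lambda=2$. We begin with the comparison, which involves no probability.

**Lemma 1.** *Let $\epsilon,\rho\ge0$. Suppose that $R_\alpha\ge\rho$ for all but at most one $\alpha\in\mathcal A$, and that*

$$|L_\alpha-R_\alpha|\le\epsilon\max(R_\alpha,\rho),\qquad |G_\alpha-R_\alpha|\le\epsilon\max(R_\alpha,\rho)\qquad\text{for all }\alpha\in\mathcal A. \tag{3.1}$$

*Then $L_{\alpha^L}\ge(1-5\epsilon)L_{\hat\alpha}$.*

**Proof.** We may assume that $\epsilon\le1/5$ and $\hat\alpha\ne\alpha^L$. Then $M=\max(R_{\hat\alpha},R_{\alpha^L})\ge\rho$, so for these two models every error in (3.1) is at most $\epsilon M$. Hence

$$L_{\hat\alpha}\le G_{\hat\alpha}+2\epsilon M\le G_{\alpha^L}+2\epsilon M\le L_{\alpha^L}+4\epsilon M .$$

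Also $L_{\hat\alpha}=\max(L_{\hat\alpha},L_{\alpha^L})\ge(1-\epsilon)M\ge4M/5$. Therefore $4\epsilon M\le5\epsilon L_{\hat\alpha}$. ∎

A union bound turns the lemma into the following result, which makes no reference to correct models.

**Proposition 1.** *Suppose that $\hat\sigma^2\to_p\sigma^2$ and that $Ee_1^{4k}<\infty$ for a positive integer $k$. Let $\alpha_0=\alpha_{0,n}\in\mathcal A$ be non-random and satisfy*

$$s_n=\sum_{\alpha\ne\alpha_0}R_\alpha^{-k}\to0 .$$

*Then $\hat\alpha$ is efficient. More precisely,*

$$0\le1-L_{\alpha^L}/L_{\hat\alpha}\le10\,|\hat\sigma^2/\sigma^2-1|+O_p\big(s_n^{1/(2k)}\big).$$

*If in addition $R_{\alpha_0}$ is bounded, then $P(\hat\alpha=\alpha^L=\alpha_0)\to1$.*

To state Shao's theorem, let

$$q_n=\min\{p_\alpha:\alpha\in\mathcal A^c,\ \alpha\ne\alpha^c\},\qquad\delta_n(t)=\inf_{\|u\|=1}P(|u'e|>t).$$

Thus $q_n$ is the second smallest dimension of a correct model. The necessity part uses the tail condition

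$$\liminf_{n\to\infty}\delta_n(t)>0\quad\text{for every }t>0. \tag{3.2}$$

This is the rank-one case of Shao's condition (3.3), and it holds for normal errors.

**Theorem 1** (Shao (1997), Theorem 1). *Assume (2.3) and $\hat\sigma^2\to_p\sigma^2$.*

(i) *If there is at most one correct model for each $n$, then $\hat\alpha$ is efficient. If there is exactly one and its dimension is bounded, then $\hat\alpha$ is consistent.*

(ii) *Let $m$ be a positive integer with $Ee_1^{4m}<\infty$. Then $\hat\alpha$ is efficient if*

$$\sum_{\alpha\in\mathcal A^c}p_\alpha^{-m}\to0\qquad\text{or}\qquad\sum_{\alpha\in\mathcal A^c,\ \alpha\ne\alpha^c}(p_\alpha-p_{\alpha^c})^{-m}\to0. \tag{3.3}$$

(iii) *If (3.2) holds and $\hat\alpha$ is efficient, then $q_n\to\infty$.*

(iv) *Suppose that the number of correct models is bounded, or that $Ee_1^8<\infty$ and $\mathcal A=\{\{1,\dots,i\}:1\le i\le p_n\}$. If $q_n\to\infty$, then $\hat\alpha$ is efficient.*

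**Remark 1.** Shao displays the condition in (iii) and (iv) as "$p_{\alpha^c}\to\infty$ or $q_n-p_{\alpha^c}\to\infty$". His Remark 1 interprets it as the absence of two correct models of fixed dimension, which is the condition $q_n\to\infty$. Either alternative implies $q_n\to\infty$, and the converse holds whenever $p_{\alpha^c}$ is bounded or tends to infinity. If $p_{\alpha^c}$ oscillates, the alternative must be allowed to depend on the subsequence. Otherwise (iii) would be false, as the next example shows.

**Example 1.** Take normal errors, $\hat\sigma^2=\sigma^2$, $X'X=nI$, $\mu=x_1$ and $p_n=\lfloor\sqrt n\rfloor$. Let $\mathcal A$ consist of the full model and one other, namely $\{1\}$ for odd $n$ and $\{1,\dots,p_n-1\}$ for even $n$. Then $q_n=p_n\to\infty$, so $\hat\alpha$ is efficient by (iv). Yet neither $p_{\alpha^c}$ nor $q_n-p_{\alpha^c}$ tends to infinity.

## 4. The GIC$_\lambda$ Method with $\lambda\to\infty$

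This section is not needed for Theorem 1. Shao's companion result, his Theorem 2, does not hold for arbitrary classes of models.

**Example 2.** Take normal errors, $\hat\sigma^2=\sigma^2$, $X'X=nI$, $\mu=x_1$ and $\mathcal A=\{\{1,2\},\{1,3\},\{1,2,3\}\}$. With $\lambda=\log n$, all the hypotheses of that theorem hold. The two smaller models carry the same penalty, so the one with the larger loss has the smaller criterion. Writing $z_j=x_j'e/\sqrt n$, we get

$$\frac{L_{\hat\alpha}}{L_{\alpha^L}}\ge\frac{z_1^2+\max(z_2^2,z_3^2)}{z_1^2+\min(z_2^2,z_3^2)}\quad\text{almost surely}.$$

The right side exceeds $1$ almost surely and its law does not depend on $n$. Hence $\hat\alpha$ is not efficient.

We therefore assume that every correct model contains $\alpha^c$. This is automatic for a nested sequence of models and for the class of all nonempty subsets when $\mu\neq0$. We also use Shao's conditions (2.5) and (3.10):

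$$\liminf_{n\to\infty}\ \min_{\alpha\in\mathcal A\setminus\mathcal A^c}\|b_\alpha\|^2/n>0, \tag{4.1}$$

$$\limsup_{n\to\infty}\sum_{\alpha\in\mathcal A^c}p_\alpha^{-m}<\infty\quad\text{for a positive integer }m\text{ with }Ee_1^{4m}<\infty. \tag{4.2}$$

**Theorem 2.** *Assume (2.3), (4.1), (4.2) and $\lambda\to\infty$. Suppose that $\hat\sigma^2$ is bounded away from $0$ and $\infty$ in probability, and that every correct model contains $\alpha^c$.*

(i) *If $\lambda p_n/n\to0$, then $\hat\alpha$ is efficient.*

(ii) *If $\mathcal A^c$ is nonempty, $p_{\alpha^c}$ is bounded and $\lambda/n\to0$, then $\hat\alpha$ is consistent.*

**Remark 2.** The condition on $\hat\sigma^2$ is our reading of Shao's requirement that it tend neither to $0$ nor to $\infty$. In part (ii) he infers (4.1) instead of assuming it. By (2.1), this inference is valid if $\mu=X\beta$ and the nonzero coefficients are bounded away from zero. It can fail when they shrink. In the setting of Example 2, take instead $\mathcal A=\{\{1\},\{1,2\}\}$ and $\mu=x_1+\beta_nx_2$ with $n\beta_n^2=\sqrt\lambda$. Then $\{1\}$ is selected with probability tending to one and has loss at least $\sqrt\lambda$, while $\{1,2\}$ has loss $O_p(1)$.

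## 5. Proofs

Below, $c$ denotes constants that depend only on the error law and on the moment order in use.

The next lemma is known. Inequality (5.1) is due to Whittle (1960), and the step to (5.2) is that of Li (1987). We include a proof for completeness. It combines the usual martingale decomposition of a quadratic form (see Bai and Silverstein (2010) or Ziemann (2025)) with a crude version of an inequality of Rio (2009).

**Lemma 2.** *Let $Ee_1^{4k}<\infty$ for a positive integer $k$. For a symmetric matrix $A=(a_{ij})$ and a vector $b$,*

$$E\,|e'Ae-\sigma^2\operatorname{tr}A+b'e|^{2k}\le c\,(\operatorname{tr}A^2+\|b\|^2)^k. \tag{5.1}$$

*Consequently, for $\mathcal B\subset\mathcal A$ and non-random $w_\alpha\ge R_\alpha$,*

$$Z=\max_{\alpha\in\mathcal B}\frac{|\xi_\alpha|+2|b_\alpha'e|}{w_\alpha}\qquad\text{satisfies}\qquad EZ^{2k}\le c\sum_{\alpha\in\mathcal B}w_\alpha^{-k}. \tag{5.2}$$

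**Proof.** Write $N(U)=(EU^{2k})^{1/(2k)}$. Suppose that $E(V\mid U)=0$, and put $u=N(U)$ and $v=N(V)$. In the binomial expansion of $E(U+V)^{2k}$, the term linear in $V$ vanishes. Hölder's inequality applied to the remaining terms gives

$$E(U+V)^{2k}\le u^{2k}+4^kv^2\max(u,v)^{2k-2}\le(u^2+4^kv^2)^k .$$

By induction, martingale differences $V_i$ satisfy

$$N\Big(\sum_iV_i\Big)^2\le4^k\sum_iN(V_i)^2. \tag{5.3}$$

The variable in (5.1) is the sum of the martingale differences

$$V_i=a_{ii}(e_i^2-\sigma^2)+e_i\Big(b_i+2\sum_{j<i}a_{ij}e_j\Big).$$

The triangle inequality, independence, and (5.3) for the inner sum give $N(V_i)^2\le c\,(b_i^2+\sum_{j\le i}a_{ij}^2)$. A second use of (5.3) proves (5.1).

Since $\operatorname{tr}H_\alpha^2=p_\alpha\le w_\alpha/\sigma^2$ and $\|b_\alpha\|^2\le w_\alpha$, both $\xi_\alpha$ and $b_\alpha'e$ have $2k$th moment at most $cw_\alpha^k$. Bounding the maximum in $Z^{2k}$ by a sum proves (5.2). ∎

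**Proof of Proposition 1.** Let $\rho=\min_{\alpha\ne\alpha_0}R_\alpha$ and $w_\alpha=\max(R_\alpha,\rho)$. Then $\sum_{\alpha\in\mathcal A}w_\alpha^{-k}\le s_n+\rho^{-k}\le2s_n$. So (5.2) with $\mathcal B=\mathcal A$ gives $Z=O_p(s_n^{1/(2k)})$. By (2.2) and $\sigma^2p_\alpha\le R_\alpha$, condition (3.1) holds with

$$\epsilon=Z+2|\hat\sigma^2/\sigma^2-1|\to_p0 .$$

Lemma 1 now gives the stated bound.

If $R_{\alpha_0}$ is bounded, then eventually $R_{\alpha_0}\le\rho/3$, because $\rho\ge s_n^{-1/k}\to\infty$. On the event $\epsilon<1/3$, (3.1) then puts $L_{\alpha_0}$ and $G_{\alpha_0}$ below $2\rho/3$, and every other $L_\alpha$ and $G_\alpha$ above $2\rho/3$. ∎

**Proof of Theorem 1(i), (ii) and (iv).** Take $\alpha_0=\alpha^c$, or any model if none is correct. Put

$$T_n=\sum_{\alpha\in\mathcal A^c,\ \alpha\ne\alpha^c}p_\alpha^{-m},$$

with $m$ as given in (ii), $m=2$ in the nested case of (iv), and $m=l$ otherwise.

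In (i), $T_n=0$. In (ii), $T_n$ is at most either sum in (3.3). In (iv), $T_n$ is at most $|\mathcal A^c|\,q_n^{-l}$ or $\sum_{j\ge q_n}j^{-2}$, respectively. So $T_n\to0$ in each case.

A correct model has $R_\alpha=\sigma^2p_\alpha$. Together with (2.3), this gives $s_n\to0$ for $k=\max(l,m)$, and Proposition 1 applies. Its last assertion gives the consistency in (i). ∎

For part (iii) we must show that the losses of two correct models can be far apart. If the models are nested, the difference of the losses is at least $(u'e)^2$ for a unit vector $u$, and (3.2) applies directly. The next lemma covers all pairs. Its averaging over subsets is the standard decoupling device, used for example by Rudelson and Vershynin (2013), following Bourgain.

**Lemma 3.** *Let $A$ be symmetric with spectral norm $\|A\|\ge a>0$, and put $Q=e'Ae-\sigma^2\operatorname{tr}A$. For $K>0$ and $t=\{3\sigma^2+8(K+1)/a\}^{1/2}$,*

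$$E(|Q|-K)_+\ge\delta_n(t)^2 .$$

**Proof.** For $S\subset\{1,\dots,n\}$, let $B_S$ have entries $a_{ij}\mathbf 1\{i\in S,\ j\notin S\}$. The average of $4B_S$ over all $S$ is the off-diagonal part of $A$. Hence either some $|a_{ii}|\ge a/5$ or some $\|B_S\|\ge a/5$.

In the first case put $W=E(Q\mid e_i)=a_{ii}(e_i^2-\sigma^2)$. Since $t^2\ge3\sigma^2$, we have $|W|\ge2at^2/15$ whenever $|e_i|>t$. This event has probability at least $\delta_n(t)$.

In the second case let $e_S=(e_i)_{i\in S}$ and $e_{-S}=(e_i)_{i\notin S}$, and put

$$W=\tfrac13\{Q-E(Q\mid e_S)-E(Q\mid e_{-S})\}=\tfrac23\,e'B_Se .$$

Choose a unit vector $u$ with $\|B_S'u\|=\|B_S\|$. With probability at least $\delta_n(t)$, we have $\|B_Se\|\ge|(B_S'u)'e|>t\|B_S\|$. The vector $B_Se$ is supported on $S$ and depends only on $e_{-S}$. So, given any $e_{-S}$ in that event, $|e'B_Se|>t\|B_Se\|$ with probability at least $\delta_n(t)$. Thus $|W|\ge2at^2/15$ with probability at least $\delta_n(t)^2$.

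The function $x\mapsto(|x|-K)_+$ is even and convex, and $2at^2/15\ge K+1$. In both cases Jensen's inequality therefore gives

$$E(|Q|-K)_+\ge E(|W|-K)_+\ge\delta_n(t)^2 .\qquad∎$$

**Proof of Theorem 1(iii).** Suppose that $\hat\alpha$ is efficient and that $q_n\le d$ along a subsequence, to which we restrict attention. Then there are distinct correct models $\alpha_1,\alpha_2$ of dimension at most $d$. Put $A=H_{\alpha_2}-H_{\alpha_1}$ and

$$Q=e'Ae-\sigma^2\operatorname{tr}A=L_{\alpha_2}-L_{\alpha_1}-\sigma^2(p_{\alpha_2}-p_{\alpha_1}).$$

Since $L_{\alpha^L}\le L_{\alpha_1}=O_p(1)$, efficiency gives $L_{\hat\alpha}=L_{\alpha^L}+o_p(1)=O_p(1)$. By (2.3), and by (5.2) with $\mathcal B=\mathcal A\setminus\mathcal A^c$ and $w_\alpha=R_\alpha$, the smallest loss of an incorrect model tends to infinity in probability. So, with probability tending to one, $\hat\alpha$ is correct and $\hat\sigma^2>0$. On this event $G_{\hat\alpha}\le G_{\alpha_i}$ implies

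$$L_{\alpha^L}\le L_{\alpha_i}\le L_{\hat\alpha}+2\hat\sigma^2d,\qquad i=1,2 .$$

Hence $|Q|\le3\sigma^2d+o_p(1)$, and $P(|Q|>K)\to0$ for $K=4\sigma^2d$. Moreover $\operatorname{tr}A^2\le2d$, so $EQ^2$ is bounded by (5.1). The Cauchy–Schwarz inequality gives

$$E(|Q|-K)_+\le\{EQ^2\,P(|Q|>K)\}^{1/2}\to0. \tag{5.4}$$

Label the two models so that there is an index $j\in\alpha_2\setminus\alpha_1$. Then $Ax_j=x_j-H_{\alpha_1}x_j=Xv$ for a vector $v$ with $v_j=1$. By (2.1), $\|Ax_j\|^2\ge c_1n$ and $\|x_j\|^2\le c_2n$, so $\|A\|\ge(c_1/c_2)^{1/2}$. Lemma 3 and (3.2) now contradict (5.4). ∎

**Proof of Theorem 2.** Take $Z$ in (5.2) with $\mathcal B=\mathcal A\setminus\mathcal A^c$ and $w_\alpha=R_\alpha$. Then $Z\to_p0$ by (2.3). By passing to subsequences, we may assume that $\mathcal A^c$ is always empty, that $p_{\alpha^c}$ is bounded, or that $p_{\alpha^c}\to\infty$.

The first case arises only in (i). There (2.2) and (4.1) give (3.1) with $\rho=0$ and $\epsilon=Z+O_p(\lambda p_n/n)$. Lemma 1, whose proof holds for any $\lambda$, gives efficiency.

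In the other two cases $\lambda p_{\alpha^c}/n\to0$. Hence $L_{\alpha^c}=o_p(n)$ and $G_{\alpha^c}\le\lambda\hat\sigma^2p_{\alpha^c}=o_p(n)$. With probability tending to one, $\lambda\hat\sigma^2\ge2\sigma^2$, and then every incorrect model has $\min(L_\alpha,G_\alpha)\ge(1-Z)R_\alpha$. By (4.1), both $\hat\alpha$ and $\alpha^L$ are therefore correct with probability tending to one. We work on that event.

For correct $\alpha$, the matrix $H_\alpha-H_{\alpha^c}$ is a projection of rank $d_\alpha=p_\alpha-p_{\alpha^c}$. So $D_\alpha=L_\alpha-L_{\alpha^c}\ge0$, and $\alpha^L=\alpha^c$. For correct $\alpha\ne\alpha^c$, (5.1) gives

$$E\left\{\frac{(D_\alpha-\sigma^2d_\alpha)^2}{d_\alpha p_\alpha}\right\}^m\le c\,p_\alpha^{-m}.$$

Summing over $\alpha$, and using (4.2) and $d_\alpha\le p_\alpha$, we obtain

$$Y=\max_{\alpha\in\mathcal A^c,\ \alpha\ne\alpha^c}\frac{D_\alpha^2}{d_\alpha p_\alpha}=O_p(1).$$

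If $\hat\alpha\ne\alpha^c$, then $G_{\hat\alpha}\le G_{\alpha^c}$ says that $\lambda\hat\sigma^2d_{\hat\alpha}\le D_{\hat\alpha}$. It follows that

$$\lambda\hat\sigma^2D_{\hat\alpha}\le D_{\hat\alpha}^2/d_{\hat\alpha}\le Yp_{\hat\alpha}.$$

Thus $D_{\hat\alpha}$ and $d_{\hat\alpha}$ are both $o_p(p_{\hat\alpha})$. Since $p_{\hat\alpha}=p_{\alpha^c}+d_{\hat\alpha}$, both are $o_p(p_{\alpha^c})$.

If $p_{\alpha^c}$ is bounded, the integer $d_{\hat\alpha}$ vanishes with probability tending to one, which is consistency. If $p_{\alpha^c}\to\infty$, then $L_{\alpha^c}/p_{\alpha^c}\to_p\sigma^2$ by (5.1). Hence $D_{\hat\alpha}/L_{\alpha^c}\to_p0$, which is efficiency. ∎
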